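\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ball}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{The Exact Accuracy and Energy Limits of Doubly Adaptive Quantization in Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantization rules for wireless federated learning (FL) adapt the number of uplink bits to the round and to the dataset size of each client. The published rules come from analyses of particular algorithms, and they point in opposite directions. This paper determines what the best possible protocol achieves for convex losses, smooth or not. For arbitrary dataset sizes, any fixed number of rounds, and arbitrary latency, channel and energy constraints on the quantization levels, we find the exact exponent of the minimax excess risk in high dimension. A layered hashing protocol attains this exponent, and a strong converse holds for all interactive protocols. The answer depends on the order of transmission. Large datasets should be heard first, and the reverse order can halve the exponent with the same data and the same bits. The minimum uplink energy over time-varying channels is the value of an explicit linear program. Over static channels it has a closed form, which shows that adapting the levels to the loss can save an unbounded factor over every preassigned allocation.
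\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that remain with the clients \cite{mcmahan}. In a wireless network, every uploaded bit costs a client time and energy, at a price that changes with the channel. Clients also differ in how much data they hold, so their bits are not equally informative.

A designer therefore faces two questions. How should the quantization level change from round to round, and how should it depend on the dataset size? Han et al.\ \cite{han} treat the two together, as \emph{doubly adaptive quantization}, and seek the levels that reach a prescribed accuracy with the least energy. They optimize a convergence bound for federated averaging with quantized models. Their conclusion is that the level should rise with time and fall with the dataset size.

A rule obtained in this way is tied to one bound for one algorithm. It does not say how accurate a model can be learned with given levels, or how much energy learning requires. This paper answers both questions for convex losses, over all protocols.

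\subsection{Related Works}
The existing rules disagree on both questions. Levels ascend with time in \cite{han,adaquant,dadaquant} and descend in \cite{feddq}. They increase with the dataset size in \cite{dadaquant}, which introduced double adaptation, and decrease with it in \cite{han}. None of these works proves a converse over all protocols.

Converses for distributed convex optimization go back to Tsitsiklis and Luo \cite{tsitsiklis}. The bounds of \cite{tsitsiklis,alistarh,ghadiri} concern the total number of bits, and those of \cite{acmt} concern one quantized gradient per message. Acharya et al.\ \cite{adfs} pass a compressed model along machines with equal sample sizes. Arjevani and Shamir \cite{arjevani} study statistically similar local losses. They show that a single round with $o(d^2)$ bits can be useless in dimension $d$, and they ask for multi-round lower bounds without structural assumptions. These works do not determine the value of a bit as a function of who sends it and when.

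The closest results with unequal resources concern estimation. They include the rate region of the quadratic Gaussian CEO problem \cite{oohama,ptr}, the minimax rates of Cai and Wei \cite{cai} for unequal bit budgets, and the recent bounds of Dubey and Huo \cite{dubey} for distillation. The limits in \cite{oohama,ptr,cai} are attained by simultaneous messages. For convex learning with unequal datasets, we show that simultaneous messages are as bad as the worst order of transmission.

Our proofs use several known ideas. The protocol combines random binning \cite{sw}, decode-and-forward relaying \cite{ceg}, layering for decoders with different side information \cite{hb}, localization in shrinking balls \cite{fkt}, shallow cuts \cite{gls}, and replicable rounding \cite{ilps}. The converse uses information densities \cite{spectrum}. It also uses the principle, known from memory lower bounds \cite{dks,mssv}, that a short message cannot reveal many independent vectors near a random subspace. To our knowledge, the resulting characterization and its consequences are new.

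\subsection{Contributions}
We let dataset sizes and the inverse error be powers of a large parameter, and we determine the exponents exactly.
\begin{itemize}
\item For every constraint set on the quantization levels, we characterize the best accuracy exponent by a finite-dimensional scheduling condition (Theorem~\ref{th:main}). The exponent is attainable in every dimension. In high dimension, any protocol that aims beyond it fails with probability tending to one.
\item We obtain closed forms for the best and the worst order of transmission (Theorem~\ref{th:order}). Intermediate orders obey laws that are not of cut-set type. For instance, a short early message can improve the exponent in proportion to the square root of its length (Theorem~\ref{th:sqrt}).
\item We express the minimum uplink energy as a linear program. For static channels we solve it, and we also find the exact cost of fixing the levels in advance (Theorem~\ref{th:energy}).
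\end{itemize}
The numbers of clients and rounds are fixed, the channel constraints are known in advance, and only uplink energy is charged. Our protocol uses exhaustive search and is meant to establish the limit.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:ach} and~\ref{sec:conv} prove its two halves. Section~\ref{sec:app} derives the optimal levels and energy, and Section~\ref{sec:end} concludes.

\section{Federated Learning with a Limited Uplink}\label{sec:model}
\subsection{Learning Process}
There are $U$ clients, a server without data, and $N$ rounds. The model is a vector in $\mathbb R^d$. All parties may use public and private randomness. Each round has three steps.
\subsubsection{Broadcasting} The server forwards all messages of earlier rounds at no cost.
\subsubsection{Local computation} Each client performs any computation on the broadcast and on its own data, which it accesses as in Assumption~\ref{as:data} below.
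\subsubsection{Uploading} The clients simultaneously send binary strings. Each client chooses the length of its string, which may be zero.

After round $N$, the server outputs a model $X$. A \emph{protocol} is any measurable specification of these steps. In particular, the messages need not be quantized models or gradients.

\subsection{Quantization Levels and Wireless Constraints}
The quantization level $q_i^n$ of client $i$ in round $n$ is the length of its message divided by $d$. For a parameter $\lambda\to\infty$, we write the dataset sizes and the levels as
\begin{equation}
D_i=\lceil\lambda^{2a_i}\rceil,\qquad q_i^n=b_i^n\log_2\lambda,
\end{equation}
where the $a_i>0$ are fixed. Thus client $i$ has statistical precision $\lambda^{-a_i}$.

A \emph{slot} is a pair of a round and a client. We number the $T=NU$ slots by round and, within a round, by nondecreasing $a_i$. Slot $t$ has size exponent $a(t)$ and normalized level $b_t$. We call $b=(b_1,\dots,b_T)$ the \emph{table} of the execution.

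The network requires $b\in\mathcal B$, where $\mathcal B\subset[0,\infty)^T$ is any nonempty compact set that is closed under decreasing coordinates. A deadline bounds each $b_t$, and an energy budget bounds a weighted sum of the $b_t$. A choice among channel assignments gives a finite union of such sets. The protocol may select its table adaptively within $\mathcal B$. A \emph{preassigned} table $b$ is the special case $\mathcal B=\prod_t[0,b_t]$.

\section{Accuracy Analysis}\label{sec:main}
\subsection{Assumptions and Definitions}
We treat nonsmooth losses ($\nu=1$) and smooth losses ($\nu=2$) together. We write $\Ball(z,r)$ for a closed Euclidean ball and $u\wedge v$ for $\min\{u,v\}$.

\begin{assumption}\label{as:loss}
The loss $F:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and attains its minimum $F^*$ at some $x^*\in\Ball(0,1)$. If $\nu=2$, its gradient is $1$-Lipschitz. A subgradient $g(x)\in\partial F(x)$ is fixed at each point.
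\end{assumption}

\begin{assumption}\label{as:data}
The clients access $F$ in one of two ways.
\begin{itemize}
\item[(S)] Client $i$ has $D_i$ independent samples $\xi$. It uses each for one stochastic gradient $g(x;\xi)$ at an adaptively chosen point $x$, where $\EE g(x;\xi)=g(x)$ and $\EE\|g(x;\xi)-g(x)\|^2\le1$.
\item[(H)] Client $i$ has complete knowledge of a convex local loss with subgradients $g_i$, where $\sup_x\|g_i(x)-g(x)\|\le D_i^{-1/2}$.
\end{itemize}
\end{assumption}

Model (S) is the usual stochastic gradient model. Model (H) is a version of the related-losses model of \cite{arjevani}, and allows heterogeneous losses and unlimited local training. All theorems hold in both models.

\begin{definition}
Let $P_d(e,\lambda)$ be the supremum over protocols of the infimum over instances of
\[
\PP\big(b\in\mathcal B\ \text{ and }\ F(X)-F^*\le\lambda^{-e}\big).
\]
\end{definition}

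Given $e>0$, let $0=s_0<s_1<\dots<s_L$ list the set $\{0\}\cup\{a_i:a_i<e\}$, and put
\begin{equation}
\ell_j=(e-s_j)\wedge\frac e\nu,\qquad j=0,\dots,L.
\end{equation}
The $\ell_j$ are positive and nonincreasing. A client has \emph{class} $k\le L$ if $a_i=s_k$. If $a_i\ge e$, it has class $L+1$ and is called a \emph{top} client. The server has class $0$. Let $k_t$ be the class of the client in slot $t$.

\begin{definition}\label{def:fill}
Let $\mu$ be a probability vector on $\{0,\dots,L\}$. A \emph{filling} for $(\mu,b)$ is an array $\beta_j^t\in[0,e]$, with $0\le j\le L$ and $0\le t\le T$, such that
\begin{itemize}
\item[\textbf{F1:}] $\beta_j^0=0$ and $\beta_j^T=e$ for all $j$;
\item[\textbf{F2:}] $\beta_j^t$ is nondecreasing in $t$ and in $j$;
\item[\textbf{F3:}] $\beta_j^t=\beta_j^{t-1}$ whenever $j\ge k_t$;
\item[\textbf{F4:}] $\sum_j\mu_j\,(\beta_j^t\wedge\ell_j-\beta_j^{t-1}\wedge\ell_j)\le b_t$ for all $t\ge1$.
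\end{itemize}
The exponent $e$ is \emph{feasible} if, for every $\mu$, some $b\in\mathcal B$ admits a filling for $(\mu,b)$. Let $e^*$ be the supremum of the feasible exponents, or $0$ if there are none.
\end{definition}

To interpret a filling, suppose that the loss has slope just below $\lambda^{-s_j}$ in a fraction $\mu_j$ of the directions. These directions must be located to precision $\lambda^{-\ell_j}$, and $\lambda^{-\beta_j^t}$ is the precision reached after slot $t$. Only clients of class above $j$ can detect such a slope, which is \textbf{F3}. Condition \textbf{F4} counts bits. The essential condition is monotonicity in $j$: steep directions cannot be resolved ahead of flat ones.

\subsection{Results}
\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:loss} and~\ref{as:data}, the following hold.
\begin{enumerate}
\item If $e$ is feasible and $e'<e$, then $\lim_{\lambda\to\infty}P_d(e',\lambda)=1$ for every $d$.
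\item If $e$ is not feasible and $e'>e$, then $\lim_{\lambda\to\infty}P_d(e',\lambda)=0$ for all sufficiently large $d$.
\end{enumerate}
Consequently, the optimal accuracy exponent is at least $e^*$ in every dimension and tends to $e^*$ as $d\to\infty$.
\end{theorem}
\begin{IEEEproof}
Part 1 is proved in Section~\ref{sec:ach} and part 2 in Section~\ref{sec:conv}.
\end{IEEEproof}

Theorem~\ref{th:main} reduces a search over all protocols and all convex losses to a condition on finitely many real variables. In its proof, $C$ denotes a constant that may change from line to line. It may depend on $d$ and the other fixed parameters, but not on $\lambda$, the instance or the protocol. ``With high probability'' means with probability tending to one as $\lambda\to\infty$, with the same uniformity.

\section{The Layered Hashing Protocol}\label{sec:ach}
Fix a feasible $e$ and $e'<e$. Choose $\delta\in(0,1/2)$ with $(1-2\delta)e>e'$, and put
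\[
\Lambda=\lambda^{1-2\delta},\qquad \epsilon=\Lambda^{-e},\qquad \gamma=\delta\min_i a_i .
\]
The top clients will agree on a sequence of increasingly fine models and send hash values of them. A smaller client uses its data to shorten the list of candidates. It therefore decodes before the server does, and can send the remaining hash values itself.

\subsection{Localizing the Good Models}
\begin{lemma}\label{le:loc}
Let $0<\tau\le r$, and suppose that some point of $\Ball(z,r)$ has loss at most $F^*+\tau$. A deterministic routine, using at most $C\log(2r/\tau)$ estimates of $g$ with error at most $\sigma$, finds an ellipsoid $c+E$ with center $c$ such that
\begin{align*}
\Ball(z,2r)\cap\{F\le F^*+2\tau\}&\subset c+E,\\
c+E/(4d^{3/2})&\subset\Ball(z,2r)\cap\{F\le F^*+C(\tau+\sigma r)\}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:loc}.
\end{IEEEproof}

Each client will need $O(\log\lambda)$ estimates in total. In model (S) it averages $\Omega(D_i/\log\lambda)$ fresh samples for each one. In either model, each estimate then has mean square error at most $C\lambda^{-2a_i}\log\lambda$.

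The top clients run the routine with $z=0$, $r=1$ and $\tau=\sigma=\epsilon$. They round each estimate to a cubic grid of mesh $\epsilon/\sqrt d$, with a fresh public uniform shift at each step. Compare this with an ideal run that rounds the exact $g(x)$, and so has error at most $\epsilon$. At each step, a top client first deviates from the ideal run with probability at most $C\lambda^{-e}\sqrt{\log\lambda}/\epsilon$. Hence, with high probability, all top clients obtain the ellipsoid $c+E$ of the ideal run without communicating.

Let $E$ have orthonormal axes $v_1,\dots,v_d$ and semi-axis lengths $\alpha_1,\dots,\alpha_d$. Since $\Ball(x^*,\epsilon^{1/\nu})\subset c+E$, we have $\alpha_i\ge\epsilon^{1/\nu}$. The \emph{type} of axis $i$ is the largest $j\le L$ with $\alpha_i\ge\epsilon\Lambda^{s_j}$. Then
\begin{equation}\label{eq:type}
\alpha_i\ge\Lambda^{-\ell_j}\ \text{ for type }j,\qquad
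\alpha_i<\epsilon\Lambda^{s_k}\ \text{ for type }j<k\le L .
\end{equation}
Let $d_j$ be the number of axes of type $j$. For each of the finitely many possible vectors $(d_0,\dots,d_L)$, fix in advance a \emph{plan}. It consists of a table $b\in\mathcal B$ and a filling $\beta$ for $(\mu,b)$, where
\begin{equation}\label{eq:mu}
\mu=(1-\delta)(d_0,\dots,d_L)/d+\delta\,(0,\dots,0,1).
\end{equation}

\subsection{Layered Codebooks}
Fix a grid $0=u_0<\dots<u_J=e$ of mesh at most $\gamma$ that contains every $\beta_j^t$ of every plan. Put $r_m=\Lambda^{-u_m}$ and
\[
Q_m=\Big\{c+\sum_i t_iv_i:\ |t_i|\le\frac{\max\{\alpha_i,r_m\}}{4d^2}\Big\}.
\]
Every point of $Q_m$ is within $r_m/4$ of $Q_J$. Since $r_J=\epsilon\le\alpha_i$, Lemma~\ref{le:loc} gives a constant $C_0$ with
\begin{equation}\label{eq:QJ}
Q_J\subset\Ball(0,2)\cap\{F\le F^*+C_0\epsilon\}.
\end{equation}
For $m=1,\dots,J$, define
\[
\rho_{i,m}=\frac{\max\{\alpha_i,r_{m-1}\}}{\max\{\alpha_i,r_m\}},\qquad
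H_{j,m}=\big\lceil d_j(u_m\wedge\ell_j-u_{m-1}\wedge\ell_j)\log_2\Lambda\big\rceil .
\]
The ratio $\rho_{i,m}$ is nonincreasing in $\alpha_i$, so \eqref{eq:type} implies
\begin{equation}\label{eq:rho}
\prod_{i\text{ of type }j}\rho_{i,m}\le2^{H_{j,m}} .
\end{equation}

Set $z_0=0$, and let $n_m$ be the least power of two that is at least $(\log\lambda)\prod_i\rho_{i,m}$. Codebook $m$ consists of $n_m$ independent uniform points of $\Ball(z_{m-1},3r_{m-1})$, obtained by scaling and translating fresh public random vectors. Let $z_m$ be its first codeword in $Q_m$. Every top client can compute $z_1,\dots,z_J$.

\begin{lemma}\label{le:list}
With high probability, $z_1,\dots,z_J$ exist. Moreover, a party of class $k\in\{0,\dots,L\}$ that is given $z_{m-1}$ and $n_m$ can form a list of indices which, with high probability, contains the index of $z_m$ and has size at most $(\log\lambda)^2\prod_{j\ge k}2^{H_{j,m}}$.
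\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:list}.
\end{IEEEproof}

\subsection{Transmission and Decoding}
Assign independent public uniform hash strings to every index of codebook $m$: a \emph{tag} of $\lceil3\log_2\log\lambda\rceil$ bits, and a string of $H_{j,m}$ bits for each $j$. \emph{Chunk} $(j,m)$ is the $j$-th string of the index of $z_m$. The \emph{header} lists all $d_j$, all $\log_2n_m$, and the tags of $z_1,\dots,z_J$. It has a fixed length of $O(\log\log\lambda)$ bits.

In slot $t$, the client sends every chunk $(j,m)$ with $\beta_j^{t-1}<u_m\le\beta_j^t$. A top client prefixes the header whenever the plan has $b_t>0$. The other clients stay silent until they have seen a header. Three facts complete the proof.

\subsubsection{Decoding succeeds}
Suppose that a party of class $k\le L$ has the header and all chunks $(j,m')$ with $j\ge k$ and $m'\le m$. It decodes $z_1,\dots,z_m$ in turn, by searching its list for the index with the received hash values. The hash strings are independent of the lists formed from the true points $z_{m'-1}$. By Lemma~\ref{le:list} and a union bound, a wrong index matches with probability at most $1/\log\lambda+o(1)$. There are boundedly many decodings, so all are correct with high probability.

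\subsubsection{Each client knows what it must send}
Suppose that slot $t$ has class $k\le L$ and must send chunk $(j,m)$. By \textbf{F3}, $j<k$. For $j'\ge k$, conditions \textbf{F2} and \textbf{F3} give $\beta_{j'}^{t-1}=\beta_{j'}^t\ge u_m$. Thus all chunks needed to decode $z_m$ were sent in earlier slots, by clients of class above $k$. By the ordering of the slots, these belong to earlier rounds.

The same is true of the first slot that raises $\beta_L$. That slot belongs to a top client, and it has a positive budget because $\mu_L>0$. It therefore carried the header.

\subsubsection{The table is admissible}
If $b_t=0$, then \textbf{F4} and \eqref{eq:mu} show that all chunks of slot $t$ are empty. Otherwise, for large $\lambda$, the message has length at most
\[
\frac{d\,b_t}{1-\delta}\log_2\Lambda+O(\log\log\lambda)\le d\,b_t\log_2\lambda .
\]

By \textbf{F1}, the server receives the header and every chunk. It outputs $z_J$, whose excess risk is at most $C_0\epsilon\le\lambda^{-e'}$ by \eqref{eq:QJ}. This proves part 1 of Theorem~\ref{th:main}.

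\section{The Strong Converse}\label{sec:conv}
Fix an infeasible $e$ and write $e'=e+2\delta$. We show that a successful execution on a random instance would produce a filling that does not exist.

\subsection{Hard Instances}
Some $\mu^\circ$ admits no filling for any $b\in\mathcal B$. Conditions \textbf{F1}--\textbf{F4} are closed, and $b$ and $\beta$ range over compact sets. Hence there is $\eta_0>0$ such that
\begin{equation}\label{eq:nofill}
(\mu,b+\eta_0\mathbf 1)\text{ has no filling whenever }\|\mu-\mu^\circ\|_\infty\le\eta_0\text{ and }b\in\mathcal B .
\end{equation}
For all large $d$, there is such a $\mu$ for which every $d_j=\mu_jd$ is an integer and every $\mu_j$ is at least a constant $\mu_{\min}>0$ independent of $d$. Define
\[
K_{L+1}=0,\qquad K_j=(K_{j+1}+T+4)/\mu_{\min},
\]
and fix $\eta>0$ with $(K_0+1)\eta\le\delta$ and $(L+2)\eta\le\eta_0$. Note that $\eta$ does not depend on $d$.

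Let $A_0,\dots,A_L$ be independent, where $A_j$ consists of $d_j$ independent uniform vectors of $[-1,1]^{d+1}$. Write $\tilde x=(x,1)$ and $\sigma_j=\lambda^{-s_j-\delta}$, and set
\begin{equation}\label{eq:hard}
F(x)=\frac1{d^2}\sum_{j=0}^L\sum_{w\in A_j}\varphi_j(\langle w,\tilde x\rangle).
\end{equation}
For $\nu=1$, let $\varphi_j(y)=\sigma_j|y|$, with derivative $0$ at the origin. For $\nu=2$, let $\varphi_j(y)=y^2/2$ if $|y|\le\sigma_j$, and $\varphi_j(y)=\sigma_j|y|-\sigma_j^2/2$ otherwise. Then $F$ is convex and $1$-Lipschitz, and it is $1$-smooth if $\nu=2$.

Stack the $d$ vectors $w$ as the rows of a matrix $(G,\theta)$ with $G$ square. Let $\mathcal G$ be the event that all singular values of $G$ are at least $1/2$ and $\|\theta\|\le1/2$. Its probability is positive and independent of $\lambda$. On $\mathcal G$, Assumption~\ref{as:loss} holds with $F^*=0$, and for large $\lambda$ every successful output has norm at most $2$.

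Fix a protocol, extended arbitrarily to inputs that violate the assumptions. We may replace any output of norm above $2$ by $0$, and truncate any message that is longer than $\mathcal B$ ever permits. Let $\mathcal S$ be the event that $b\in\mathcal B$ and $F(X)\le\lambda^{-e'}$. The worst-case success probability is at most $\PP(\mathcal S)/\PP(\mathcal G)$, so it suffices to prove that $\PP(\mathcal S)\to0$.

Let $F_{<k}$ be the part of \eqref{eq:hard} with $j<k$. For $k\le L$, its subgradients differ from those of $F$ by at most $\sigma_k$. In model (H), we give $F_{<k}$ to the clients of class $k$. In model (S), we take $g(x;\xi)=g(x)+\xi$ with $\xi\sim\mathcal N(0,I/d)$, and compare with the execution in which class $k$ is answered from $F_{<k}$. By the chain rule, the relative entropy between the two executions is at most
\[
\sum_{i:\,a_i<e}\frac d2\,D_i\lambda^{-2a_i-2\delta}\to0 .
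\]
By Pinsker's inequality, we may analyze the second execution.

Now fix all noise and coins; the bounds below are uniform in them. The message $M_t$ of slot $t$ is then a function of $A_{<k_t}=(A_0,\dots,A_{k_t-1})$ and $M^{t-1}=(M_1,\dots,M_{t-1})$. The output $X$ is a function of $M^T$.

\subsection{Information at Each Scale}
Let $X_u$ be the center of the dyadic cube of side $2^{-\lceil u\log_2\lambda\rceil}$ that contains $X$. For $v\le u$, the point $X_v$ is a function of $X_u$. On $\mathcal S$, each $w\in A_j$ satisfies $\varphi_j(\langle w,\tilde X\rangle)\le d^2\lambda^{-e-2\delta}$, and so $|\langle w,\tilde X\rangle|\le C\lambda^{-\ell_j-\delta}$. Hence there is a constant $C_1$ such that, on $\mathcal S$,
\begin{equation}\label{eq:close}
|\langle w,\tilde X_u\rangle|\le C_1\lambda^{-u}\qquad\text{for all }w\in A_j\text{ and }u\le\ell_j+\delta .
\end{equation}

For discrete variables $Y$ and $Y'$, define the random variables
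\[
h_j(Y|Y')=-\frac{\log\PP(Y\mid Y',A_{<j})}{d\log\lambda},\qquad
I_j(Y|Y')=h_j(Y|Y')-h_{j+1}(Y|Y'),
\]
where the probability is evaluated at the realized values. Both obey the chain rule exactly, and $h_j\ge0$. With high probability,
\begin{equation}\label{eq:basic}
I_j(Y|Y')\ge-\eta,\qquad h_0(M_t|M^{t-1})\le b_t+\eta .
\end{equation}
The first bound follows from Markov's inequality, since $\EE\lambda^{-dI_j(Y|Y')}\le1$. The second fails with probability at most $\sum_m2^{-|m|}\lambda^{-\eta d}\le C\lambda^{-\eta d}\log\lambda$, where $m$ ranges over the strings of permitted length $|m|$.

The next lemma is the key step. It says that if class $j+1$ cannot yet locate $X$ at scale $v$, then the information about $A_j$ at finer scales has still to be transmitted, whatever has been said so far.

\begin{lemma}\label{le:key}
Let $d$ be sufficiently large. Fix $j\le L$, $t\le T$ and $0<u\le\ell_j+\delta$. With high probability, the following implications hold.
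\begin{enumerate}
\item If $\mathcal S$ occurs, then $I_j(X_u)\ge\mu_ju-\eta$.
\item For fixed $v\in[0,u)$, if $\mathcal S$ occurs and $h_{j+1}(X_v|M^t)>\eta$, then $I_j(X_u|M^t)\ge\mu_j(u-v)-\eta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:key}.
\end{IEEEproof}

\subsection{Extracting a Filling}
Call the multiples of $\eta$ in $[0,e+\delta]$ \emph{scales}. We use \eqref{eq:basic} and Lemma~\ref{le:key} only for messages and scales, so boundedly many times. Consider an outcome in $\mathcal S$ at which all these statements hold. We derive a contradiction, which proves that $\PP(\mathcal S)\to0$.

Put $\iota_j^t=\max\{I_j(M_t|M^{t-1}),0\}$. It vanishes for $j\ge k_t$, because $M_t$ is determined by $A_{<k_t}$ and $M^{t-1}$. The sum $\sum_jI_j(M_t|M^{t-1})$ telescopes to $h_0(M_t|M^{t-1})$. Thus \eqref{eq:basic} gives
\begin{equation}\label{eq:budget}
\sum_j\iota_j^t\le b_t+(L+2)\eta\le b_t+\eta_0 .
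\end{equation}
Expanding $I_j(X_u,M_t|M^{t-1})$ in both orders and using $I_j(M_t|X_u,M^{t-1})\ge-\eta$, we also get
\begin{equation}\label{eq:step}
I_j(X_u|M^t)\ge I_j(X_u|M^{t-1})-\iota_j^t-\eta .
\end{equation}
Define
\begin{equation}\label{eq:psi}
\psi_j(y)=y\ \text{ for }y<\ell_j,\qquad \psi_j(y)=e\ \text{ for }y\ge\ell_j .
\end{equation}
Set $\beta_{L+1}^t=e$ for all $t$. For $j=L,\dots,0$, set $\beta_j^0=0$ and
\[
\beta_j^t=\beta_{j+1}^t\wedge\psi_j\big(\beta_j^{t-1}+\iota_j^t/\mu_j\big).
\]
By induction, $\beta_j^t\in[0,\ell_j)\cup\{e\}$, and \textbf{F2} and \textbf{F3} hold. By \eqref{eq:budget}, \textbf{F4} holds for $b+\eta_0\mathbf 1$.

\emph{Claim: if $\beta_j^t<e$, then $h_j(X_u|M^t)>\eta$ for every scale $u\ge\beta_j^t+K_j\eta$.}

We use downward induction on $j$, the case $j=L+1$ being vacuous. Since $h_j(X_u|M^t)$ is nondecreasing in $u$, it suffices to treat the least such scale. This scale exists and is at most $\ell_j+\delta$, because $\beta_j^t<\ell_j$ and $(K_j+1)\eta\le\delta$.

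Let $t_0$ be the last slot up to $t$ with $\beta_j^{t_0}=\beta_{j+1}^{t_0}$, or $t_0=0$ if there is none. The recursion gives
\begin{equation}\label{eq:unroll}
\sum_{t_0<t'\le t}\iota_j^{t'}=\mu_j(\beta_j^t-\beta_j^{t_0}).
\end{equation}
If $t_0>0$, let $v$ be the least scale with $v\ge\beta_j^{t_0}+K_{j+1}\eta$. Then $v<u$, and the induction hypothesis gives $h_{j+1}(X_v|M^{t_0})>\eta$. Part 2 of Lemma~\ref{le:key} yields
\[
I_j(X_u|M^{t_0})\ge\mu_j(u-\beta_j^{t_0})-(K_{j+1}+2)\eta .
\]
If $t_0=0$, part 1 yields the same bound. Applying \eqref{eq:step} and \eqref{eq:unroll}, we obtain
\[
h_j(X_u|M^t)\ge I_j(X_u|M^t)\ge\mu_j(u-\beta_j^t)-(K_{j+1}+T+2)\eta\ge2\eta .
\]
This proves the claim.

Finally, $h_0(X_u|M^T)=0$ at every scale, so the claim forces $\beta_0^T=e$. Hence \textbf{F1} holds as well, contradicting \eqref{eq:nofill}. This proves part 2 of Theorem~\ref{th:main}.

\section{Optimal Levels and Minimum Energy}\label{sec:app}
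\subsection{Order of Transmission}
For a preassigned table $b$, call slot $t$ \emph{used} if $b_t>0$. Put $B(s)=\sum_{t:\,a(t)>s}b_t$ and
\[
\overline e=\min_{s\ge0}\max\{s+B(s),\,\nu B(s)\},\qquad
\underline e=\sup\Big\{e\ge0:\ \nu\sum_{t:\,a(t)\ge e}b_t\ge e\Big\}.
\]
Both quantities depend only on the dataset size and the total number of bits of each client.

\begin{theorem}\label{th:order}
Every preassigned table satisfies $\underline e\le e^*\le\overline e\le(1+1/\nu)\underline e$. If $a(t)$ is nonincreasing along the used slots, then $e^*=\overline e$. If it is nondecreasing along the used slots, as in every one-round table, then $e^*=\underline e$.
\end{theorem}
\begin{IEEEproof}
Taking $\mu$ to be a unit mass at $j$ shows that a feasible $e$ satisfies
\begin{equation}\label{eq:cut}
B(s_j)\ge\ell_j\qquad\text{for all }j .
\end{equation}
This is equivalent to $e\le\overline e$, because $B$ is constant on each $[s_j,s_{j+1})$ and on $[s_L,e)$.

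Suppose that \eqref{eq:cut} holds and the order is nonincreasing. With $\psi_j$ from \eqref{eq:psi}, put $\beta_j^t=\psi_j(b_1+\dots+b_t)$. Conditions \textbf{F1}, \textbf{F2} and \textbf{F4} hold for every $\mu$. A used slot with $a(t)\le s_j$ is preceded by a total budget of at least $B(s_j)\ge\ell_j$, which gives \textbf{F3}. So $e^*=\overline e$ in this case.

For any order, suppose that the top slots have total budget at least $\ell_0=e/\nu$. For all $j$, let $\beta_j^t$ be $\psi_0$ of their cumulative budget up to slot $t$. This is a filling for every $\mu$, so $e^*\ge\underline e$.

Now let the order be nondecreasing, and let $e$ be feasible. Take $\mu$ with $\mu_L>0$. Before the first used top slot, $\beta_L$ is zero, and hence so is every $\beta_j$. All later used slots are top slots. Summing \textbf{F4} shows that the top slots have total budget at least $\mu_0e/\nu$. Letting $\mu_0\to1$ gives $e\le\underline e$.

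Lastly, letting $e$ decrease to $\underline e$ in the definition of $\underline e$ gives $\nu B(\underline e)\le\underline e$. Taking $s=\underline e$ then gives $\overline e\le(1+1/\nu)\underline e$.
\end{IEEEproof}

The factor $1+1/\nu$ is attained. Take a large client with $a_1=1$ and budget $1/(\nu+1)$, and a small client with $a_2=\nu/(\nu+1)$ and any budget of at least $1$. Then $\overline e=1$ and $\underline e=\nu/(\nu+1)$. On the exponent scale, the error is $D_1^{-1/2}$ if the large client speaks first. If it speaks second or simultaneously, the error is $D_1^{-1/4}$ for nonsmooth losses and $D_1^{-1/3}$ for smooth ones.

\subsection{Value of an Early Message}
\begin{theorem}\label{th:sqrt}
Let $\nu=1$, $a_1=1$ and $a_2=a<1$. Suppose that client 1 has budget $b$ in round 1, client 2 has budget $1$ in round 2, client 1 has budget $b'$ in round 3, and all other budgets are zero. If $b\le a\le b'$, then
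\[
e^*=\min\{1,\ b'+2\sqrt{ab}\}.
\]
\end{theorem}
\begin{IEEEproof}
Exponents $e\le a$ are feasible and exponents $e>1$ are not. For $a<e\le1$, we have $L=1$, $\ell_0=e$ and $\ell_1=e-a$. Write $\mu=(1-\kappa,\kappa)$.

If $\kappa(e-a)\le b$, round 1 can complete $\beta_1$ and round 2 can complete $\beta_0$. Otherwise, $\beta_0\le\beta_1\le b/\kappa$ after round 2, and both equalities are attainable. The left sides of \textbf{F4} sum to $e-\kappa a$, of which the first two rounds can supply $b/\kappa$ and no more. So in this case a filling exists exactly when
\[
e\le b'+\kappa a+b/\kappa .
\]
In the first case, this inequality holds automatically for $\kappa>0$, since $b'\ge a$. The infimum of its right side over $\kappa\in(0,1]$ is $b'+2\sqrt{ab}$.
\end{IEEEproof}

Thus, if $b'<1$, the first early bits of the large client have unbounded marginal value. When $0<b<a$ and $a+b+b'\le1$, the exponent lies strictly between $\underline e=b+b'$ and $\overline e=a+b+b'$.

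\subsection{Minimum Uplink Energy}
Let $p_t>0$ be the energy per bit in slot $t$, that is, the transmit power divided by the uplink rate. A table consumes $\sum_tp_tb_t$ in units of $d\log_2\lambda$. Fix $0<e\le\max_ia_i$, and let $\mathcal E(e)$ be the least $W$ for which $e$ is feasible under $\mathcal B=\{b\ge0:\sum_tp_tb_t\le W\}$. By Theorem~\ref{th:main}, energy $\mathcal E(e)$ attains every exponent below $e$. In high dimension, less energy attains no exponent above $e$. Let $\mathcal E_{\rm pre}(e)$ be the least energy of a preassigned table for which $e$ is feasible.

\begin{theorem}\label{th:energy}
Let $\mathcal Y$ be the polytope of arrays $y_j^t$ that satisfy \textbf{F1}--\textbf{F3} with final value $1$ in place of $e$. Then
\begin{equation}\label{eq:lp}
\mathcal E(e)=\min_{y\in\mathcal Y}\ \max_{0\le j\le L}\ \ell_j\sum_{t=1}^Tp_t\,(y_j^t-y_j^{t-1}).
\end{equation}
Suppose further that $N\ge U$ and that each client has the same price in every round. Let $\pi(s)$ be the lowest price among the clients with $a_i>s$. Then
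\begin{equation}\label{eq:static}
\mathcal E(e)=\max_{0\le s<e}\ \pi(s)\min\Big\{e-s,\frac e\nu\Big\},\qquad
\mathcal E_{\rm pre}(e)=\int_{e-e/\nu}^{e}\pi(s)\,ds .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $c_j(y)$ be the $j$-th term of the maximum in \eqref{eq:lp}, and fix $\mu$. If $\beta$ satisfies \textbf{F1}--\textbf{F3}, then $y_j^t=(\beta_j^t\wedge\ell_j)/\ell_j$ lies in $\mathcal Y$, because $\ell_j$ is nonincreasing. The cheapest table for $\beta$ costs $\sum_j\mu_jc_j(y)$.

Conversely, take $y\in\mathcal Y$ and a uniform $\omega\in(0,1)$. The array $\beta_j^t=e\cdot\mathbf 1[y_j^t>\omega]$ satisfies \textbf{F1}--\textbf{F3} and has expected cost $\sum_j\mu_jc_j(y)$. Hence $\mathcal E(e)=\max_\mu\min_y\sum_j\mu_jc_j(y)$, and the minimax theorem gives \eqref{eq:lp}.

For static prices, \textbf{F3} gives $c_j(y)\ge\ell_j\pi(s_j)$. Let $i_j$ be the cheapest client with $a_i>s_j$, with ties broken toward the larger dataset. Let $y_j$ jump to $1$ in the slot of client $i_j$ in round $L+1-j$. This attains equality for all $j$ and proves the first formula in \eqref{eq:static}.

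For a preassigned table, put $\pi(s_{-1})=0$. Since $\pi$ is nondecreasing, \eqref{eq:cut} gives
\[
\sum_tp_tb_t\ge\sum_j\big(\pi(s_j)-\pi(s_{j-1})\big)B(s_j)
\ge\sum_j\big(\pi(s_j)-\pi(s_{j-1})\big)\ell_j=\int_{e-e/\nu}^e\pi(s)\,ds .
\]
To attain this value, give the budget $\ell_j-\ell_{j+1}$ to client $i_j$ in round $L+1-j$, where $\ell_{L+1}=0$. This table has nonincreasing order and satisfies \eqref{eq:cut}. By the proof of Theorem~\ref{th:order}, $e$ is feasible for it.
\end{IEEEproof}

For $\nu=1$, a preassigned table pays the whole area under the price curve $\pi$, whereas an adaptive protocol pays only the largest rectangle under it. The ratio is unbounded. Take $e=1$, $a_i=1-2^{-i}$ for $i<U$, $a_U=1$, and price $2^{i-1}$ for client $i$. Then $\mathcal E(1)=1$ and $\mathcal E_{\rm pre}(1)=(U+1)/2$.

\begin{remark}
For $\nu=1$ and static channels, the proof gives an explicit optimal preassigned rule. The clients used speak in decreasing order of dataset size. Each sends a total of $\frac12\log_2(D/D')$ bits per coordinate, where $D$ is its dataset size capped at $\lambda^{2e}$, and $D'$ is that of the next smaller client used, or $1$ for the last. The level is thus set by a ratio of dataset sizes, and need not be monotone in the size or in time.
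\end{remark}

\begin{remark}\label{re:reuse}
The effect of order persists when convex $1$-Lipschitz sample losses may be reused without limit. Part 1 of Theorem~\ref{th:main} applies unchanged with $\nu=1$. Part 2 applies with each $a_i$ replaced by $2a_i$. To see this, form a sample loss from \eqref{eq:hard} by replacing each $\sigma_j$ with a Bernoulli variable of mean $\sigma_j$. With high probability, a client with $2a_i=s_k$ then sees only $A_{<k}$. For example, with size exponents $(1,1/4)$ and budgets $(1/2,1)$, the high-dimensional exponent is at least $3/4$ when the large client speaks first, and at most $1/2$ otherwise.
\end{remark}

\section{Conclusion}\label{sec:end}
We have determined the high-dimensional accuracy exponent of convex FL for arbitrary dataset sizes and arbitrary constraints on the quantization levels. The characterization rests on one fact: a client with little data can help to describe a model only at scales that the clients with more data have already resolved for it. From this we obtained the best and worst orders of transmission, the minimum uplink energy, and the gain from adapting the levels to the loss.

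Several questions remain open. They include a computationally efficient protocol with the same exponent, the regime in which the dimension or the number of clients grows with the datasets, and the exact exponent under the sample reuse of Remark~\ref{re:reuse}.

\appendices
\section{Proof of Lemma~\ref{le:loc}}\label{ap:loc}
We use the shallow-cut lemma \cite[Sec.~3.3]{gls} in the following form. Let $c+E$ be an ellipsoid, let $w\ne0$, and put $h(w)=\max_{y\in E}\langle w,y\rangle$. Then the set
\[
\{y\in c+E:\ \langle w,y-c\rangle\le h(w)/(2d)\}
\]
lies in an explicit ellipsoid of volume at most $\chi_d\,{\rm vol}(E)$, where $\chi_d<1$ depends only on $d$.

Let $S=\Ball(z,2r)\cap\{F\le F^*+2\tau\}$ and $\zeta=2\tau+4\sigma r$. Starting from $\Ball(z,2r)$, we maintain an ellipsoid $c+E\supset S$. Its $2d$ \emph{test points} are $x=c\pm v/(4d)$, where $v$ ranges over its semi-axis vectors. Each satisfies $\langle w,x-c\rangle\le h(w)/(4d)$ for all $w$.

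If a test point $x$ lies outside $\Ball(z,2r)$, take $w=x-z$. Then $\langle w,y-x\rangle\le0$ on $S$, so the shallow-cut lemma applies and preserves $S$. Otherwise, obtain an estimate $w$ of $g(x)$. For $y\in S$, convexity gives
\[
\langle w,y-x\rangle\le F(y)-F(x)+4\sigma r\le\zeta .
\]
If $h(w)\ge4d\zeta$, then $\langle w,y-c\rangle\le h(w)/(2d)$ on $S$, and we cut again.

Let $y_0$ be the point in the hypothesis. The set $S$ contains $\Ball(y_0,\tau)$, so there are at most $C\log(2r/\tau)$ cuts. We stop when no test point yields a cut. At that time every test point lies in $\Ball(z,2r)$ and satisfies
\[
F(x)-F(y_0)\le\langle g(x),x-y_0\rangle\le2h(w)+4\sigma r\le(8d+1)\zeta .
\]
The convex hull of the test points contains $c+E/(4d^{3/2})$. Convexity of $F$ completes the proof.

\section{Proof of Lemma~\ref{le:list}}\label{ap:list}
Put $\omega_i=r_{m-1}/\rho_{i,m}=\min\{r_{m-1},\max\{\alpha_i,r_m\}\}$. We first show that $Q_m\cap\Ball(z_{m-1},3r_{m-1})$ contains a box with sides $\omega_i/(4d^2)$.

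For $m=1$, this holds because $Q_1\subset\Ball(0,3)$. For $m>1$, the point of $Q_m$ nearest to $z_{m-1}\in Q_{m-1}$ is within $r_{m-1}/4$ of it. This point is a corner of such a box inside $Q_m$, and the box has diameter at most $r_{m-1}/4$.

Each codeword therefore falls in $Q_m$ with probability at least $1/(C\prod_i\rho_{i,m})$. So $z_m$ fails to exist with probability at most $\exp(-(\log\lambda)/C)$.

The server lists all $n_m$ indices, and \eqref{eq:rho} gives the required size. A client of class $k\ge1$ runs the routine of Lemma~\ref{le:loc} with
\[
z=z_{m-1},\qquad r=4r_{m-1},\qquad\tau=C_0\epsilon,\qquad\sigma=\Lambda^{-s_k-\gamma}.
\]
The hypothesis of that lemma holds for large $\lambda$, because $\Ball(z,r)$ meets $Q_J$ and $u_{m-1}<e$. Since $\sigma\ge\lambda^{-(1-\delta)s_k}$, Chebyshev's inequality shows that all estimates have error at most $\sigma$ with high probability. Condition on this event and on the resulting ellipsoid $c'+E'$. Both are independent of the random vectors of codebook $m$.

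The client lists the codewords within distance $r_m$ of $c'+E'$. The point of $Q_J$ nearest to $z_m$ is within $r_m/4$ of it and lies in $\Ball(z,r)$. By \eqref{eq:QJ}, this point belongs to $c'+E'$. Hence $z_m$ is listed.

To bound the size of the list, consider any $y$ with $\|y\|\le11$ and $F(y)\le F^*+\tau'$, where $\tau'\ge\epsilon$. By convexity, the point $x^*+\epsilon(y-x^*)/(12\tau')$ lies in $\Ball(0,2)\cap\{F\le F^*+2\epsilon\}$. It therefore lies in $c+E$, as does $x^*$. Thus
\[
|\langle v_i,y-x^*\rangle|\le24\,\alpha_i\tau'/\epsilon .
\]
This applies to all points of $c'+E'/(4d^{3/2})$, with $\tau'=C(\epsilon+\sigma r_{m-1})$. If axis $i$ has type below $k$, then \eqref{eq:type} bounds the width of $c'+E'$ along $v_i$ by
\[
C\alpha_i\Big(1+\frac{\sigma r_{m-1}}\epsilon\Big)\le C(\alpha_i+\Lambda^{-\gamma}r_{m-1})\le C\max\{\alpha_i,r_m\}.
\]
So each codeword is listed with probability at most $C\prod_{i\text{ of type}<k}\rho_{i,m}^{-1}$. By \eqref{eq:rho}, the expected size of the list is at most $C(\log\lambda)\prod_{j\ge k}2^{H_{j,m}}$. Markov's inequality completes the proof.

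\section{Proof of Lemma~\ref{le:key}}\label{ap:key}
Condition on $A_{<j}$ throughout. Write $A=A_j$, whose law is unchanged by this conditioning. Call a value $x$ of $X_u$ \emph{close} if $|\langle w,\tilde x\rangle|\le C_1\lambda^{-u}$ for all $w\in A$. By \eqref{eq:close}, $X_u$ is close on $\mathcal S$.

Call a tuple $(x_1,\dots,x_n)$ \emph{$v$-spread} if each $\tilde x_l$ is at distance at least $\lambda^{-v}$ from the span of its predecessors. For a fixed $v$-spread tuple,
\begin{equation}\label{eq:spread}
\PP_A(x_1,\dots,x_n\text{ are all close})\le C\lambda^{-nd_j(u-v)} .
\end{equation}
Indeed, express one vector $w$ in an orthonormal basis that extends the Gram--Schmidt basis of the $\tilde x_l$. Given its first $l-1$ coordinates, the $l$-th constraint confines the $l$-th coordinate to an interval of length at most $2C_1\lambda^{v-u}$. The vector $w$ has bounded density and bounded support, and the $d_j$ vectors are independent.

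\emph{Part 1.} A single point is $0$-spread, since $\|\tilde x\|\ge1$. If the implication fails, then $X_u$ takes a close value $x$ with $\PP(x|A)<\lambda^{d_ju-\eta d}\,\PP(x)$. By \eqref{eq:spread}, this has probability at most
\[
\lambda^{d_ju-\eta d}\sum_x\PP(x)\,\PP_A(x\text{ is close})\le C\lambda^{-\eta d}.
\]

\emph{Part 2.} For large $\lambda$, the transcript $M^t$ takes at most $\lambda^{Rd}$ values, where $R$ depends only on $\mathcal B$ and $T$. Fix an integer $n$ with $n\eta\ge R+1$, and let $d$ be so large that $d\ge n$ and $\eta d>n(e+\delta)$. Put $\Gamma=\lambda^{d_j(u-v)-\eta d}$.

For each value $m$ of $M^t$, let $S(A,m)$ be the set of values $x$ of $X_u$ with three properties:
\begin{enumerate}
\item[(i)] $x$ is close;
\item[(ii)] the cube of scale $v$ that contains $x$ has probability below $\lambda^{-\eta d}$, given $A$ and $m$;
\item[(iii)] $\PP(x|A,m)<\Gamma\,\PP(x|m)$.
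\end{enumerate}
Let $f(A,m)=\PP(X_u\in S(A,m)\mid A,m)$, with $f(A,m)=0$ if $\PP(m|A)=0$. The implication fails with probability at most $\EE f(A,M^t)$.

Draw $x_1,\dots,x_n$ independently from $\PP(\cdot|A,m)$. All values of $X_u$ lie in a bounded set. Those for which $\tilde x$ is within $\lambda^{-v}$ of a given subspace of dimension below $n$ therefore occupy at most $C\lambda^{nv}$ cubes of scale $v$. By (ii), the ones in $S(A,m)$ have total probability at most $\zeta=C\lambda^{nv-\eta d}$, which tends to zero. Hence the tuple is $v$-spread and lies in $S(A,m)$ with probability at least $(f(A,m)-\zeta)_+^n$. By (i) and (iii),
\[
(f(A,m)-\zeta)_+^n\le\Gamma^n\sum_{v\text{-spread tuples}}\mathbf 1[x_1,\dots,x_n\text{ are all close}]\prod_{l=1}^n\PP(x_l|m).
\]
The probabilities $\PP(x_l|m)$ do not depend on $A$. Take the expectation over $A$ with $m$ fixed, apply \eqref{eq:spread}, and sum over $m$. This gives
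\[
\EE\sum_m(f(A,m)-\zeta)_+^n\le C\lambda^{Rd-n\eta d}\le C\lambda^{-d}.
\]
The sum includes the term $m=M^t$. By Jensen's inequality, $\EE f(A,M^t)\le\zeta+(C\lambda^{-d})^{1/n}\to0$, which completes the proof.

\end{document}
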